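\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Sp}{\mathrm{Sp}}
\newtheorem{theorem}{Theorem}
\newtheorem{stheorem}{Theorem}
\renewcommand{\thestheorem}{S\arabic{stheorem}}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\allowdisplaybreaks[1]

\begin{document}

\title{Sharp copy complexity of quantum state cloning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Producing $M$ additional copies of an unknown $d$-dimensional state of rank at most $r$ with fidelity $1-\varepsilon$ is known to take $\Theta(Mrd/\varepsilon)$ input copies. We determine the leading constant and show that it depends on $M$. As $\varepsilon\to0$, uniformly in $r$ and $d$, the optimal number of copies is $(1+o(1))c_kM/\varepsilon$ when $rd(rd/\varepsilon)^{k-1}\ll M\ll rd(rd/\varepsilon)^k$. Here $c_k$ is the largest complex dimension of a unitary orbit of states of rank at most $r$ with at most $k$ distinct nonzero eigenvalues. The first regime extends down to $M=1$, and the last, $k=\min\{r,d-1\}$, extends to arbitrarily large $M$. For unrestricted states in high dimension the constant climbs in steps from about $d^2/4$ to about $d^2/2$, whereas random purification always needs about $d^2$. The lower bound uses spectra with $k$ widely separated levels. The upper bound uses a new cloning map that adds boxes only to the long rows of the Young diagram.
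\end{abstract}

\maketitle

\textit{Introduction---}
An unknown quantum state cannot be copied exactly~\cite{WZ,Dieks}. It can be copied approximately~\cite{BH}, and the approximation improves as more copies are supplied. The quantitative problem is to turn $\rho^{\otimes N}$ into a state close to $\rho^{\otimes(N+M)}$. For pure states, Werner found the best channel for every $N$ and $M$~\cite{Werner}. For mixed states, general answers have appeared only recently.

To describe them, fix $d\ge2$ and $1\le r\le d$, let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, and define
\begin{align}
F_*(N,M)\coloneqq\max_{\T}\min_{\rho}F\big(\rho^{\otimes(N+M)},\T(\rho^{\otimes N})\big),
\end{align}
where $\T$ ranges over channels and $\rho$ over states on $\mathbb C^d$ of rank at most $r$. The copy complexity $N_*$ is the least $N$ with $F_*(N,M)\ge1-\varepsilon$.

Jeon, Sohn, and Oh~\cite{JSO} and, independently, Fanizza, Grinko, Scharnhorst, and Spilecki~\cite{FGSS} proved that $N_*=\Theta(Mrd/\varepsilon)$. Their upper bound, also found in Ref.~\cite{LTHC}, combines random purification~\cite{TWZ,PSTW} with Werner's map and uses about $(rd-1)M/\varepsilon$ copies. Their lower bound uses normalized projectors and gives, for small $\varepsilon$, about $l(d-l)M/\varepsilon$ copies with $l=\min\{r,\lfloor d/2\rfloor\}$. For $r=d$ the two differ by a factor between three and four. Fei and Wang~\cite{FW} then computed the limiting optimal fidelity, at fixed $d$ and fixed $M/N$, for projector states and for compact sets of nondegenerate full-rank spectra. They showed that random purification is suboptimal for these families, and left the worst case over all states open. That case includes spectra that degenerate or change rank as $N$ grows.

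In this work we find the leading constant of the worst-case copy complexity. Let $k_*\coloneqq\min\{r,d-1\}$, and for $1\le k\le k_*$ define
\begin{align}\label{eq:ck}
c_k\coloneqq\max\sum_{1\le a<b\le k+1}d_ad_b,
\end{align}
where the maximum is over integers $d_a\ge0$ with $d_1+\dots+d_{k+1}=d$ and $d_1+\dots+d_k\le r$. The sum is the complex dimension of the unitary orbit of a state whose nonzero eigenvalues have multiplicities $d_1,\dots,d_k$. These constants increase strictly from
\begin{align}
c_1=l(d-l)\quad\text{to}\quad c_{k_*}=rd-\tfrac12r(r+1).
\end{align}

\begin{theorem}\label{thm:main}
For every $0<\delta\le1/2$ there is a constant $A=O(\delta^{-8})$, depending only on $\delta$, such that the following holds for all $d$, $r$, $M$, all $1\le k\le k_*$, and all $0<\varepsilon\le1/A$.
\begin{itemize}
\item[(i)] If $k=1$ or $M\ge A^k\,rd\,(rd/\varepsilon)^{k-1}$, then
\begin{align*}N_*\ge(1-\delta)\,c_kM/\varepsilon.\end{align*}
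\item[(ii)] If $k=k_*$ or $M\le A^{-k}\,rd\,(rd/\varepsilon)^{k}$, then
\begin{align*}N_*\le(1+\delta)\,c_kM/\varepsilon.\end{align*}
\end{itemize}
\end{theorem}

The case $k=1$ of (i) follows from Ref.~\cite{JSO}; the other cases of (i), and all of (ii) for $r\ge2$, are proved here by new arguments. Together they give the constant for every $M$ outside finitely many transition windows. The windows lie at $M\approx rd(rd/\varepsilon)^k$ for $1\le k<k_*$, and their multiplicative widths depend only on $\delta$ and $k$.

For a single additional copy, and more generally for $M\ll(rd)^2/\varepsilon$, the theorem gives $N_*=(1+o(1))\,l(d-l)M/\varepsilon$. Projectors are then the hardest states to leading order. For larger $M$ they are not, provided $k_*\ge2$. If $r$ and $d$ are fixed and $M=\varepsilon^{-\alpha+o(1)}$ with noninteger $\alpha>0$, then
\begin{align}
\lim_{\varepsilon\to0}\frac{\varepsilon N_*}{M}=c_{\min\{\lceil\alpha\rceil,k_*\}}.
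\end{align}
For $r=d$, $c_k$ is the number of edges of the $(k+1)$-partite Tur\'an graph on $d$ vertices, about $d^2k/(2k+2)$. Table~\ref{tab} lists small cases. In particular, arbitrary qubit states need only $(1+o(1))M/\varepsilon$ copies for every $M$, the same as pure qubit states.

\begin{table}[b]
\caption{Leading constant of $\varepsilon N_*/M$ for $r=d$.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{ccl}
$d$ & Bounds of Refs.~\cite{JSO,FGSS} & $c_1,\dots,c_{k_*}$\\
\hline
2 & $[1,3]$ & $1$\\
3 & $[2,8]$ & $2,3$\\
4 & $[4,15]$ & $4,5,6$\\
6 & $[9,35]$ & $9,12,13,14,15$
\end{tabular}
\end{ruledtabular}
\end{table}

\medskip

\textit{From pure to mixed states---}
We first explain where the constants come from. This discussion is heuristic and is not used in the proofs.

Werner's map has infidelity about $(d-1)M/N$, that is, $M/N$ for each complex direction in which a pure state can move. For a mixed state, each pair of eigenvalues $p_i\gg p_j$ behaves like an oscillator with thermal occupation $p_j/p_i$~\cite{KG,FW}. Cloning amplifies this oscillator and adds about $M/N$ quanta of noise~\cite{Caves}. The noise costs infidelity $M/N$ if $p_j/p_i\ll M/N$, and is hidden by the thermal background if $p_j/p_i\gg M/N$. A hard spectrum should therefore have many levels, with consecutive ratios below $M/N$.

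The cloner can respond by not amplifying a small eigenvalue $p_i$ at all. The output then has $Mp_i$ too few copies of the corresponding eigenvector, against fluctuations of size $\sqrt{Np_i}$, which costs about $M^2p_i/N$. Amplifying costs about $Md/N$. So only eigenvalues above $d/M$ need to be amplified. Starting from $1/r$, there is room for $k$ levels above $d/M$ when $(M/N)^{k-1}/r\gg d/M$. With $N/M\approx rd/\varepsilon$, this is the threshold in Theorem~\ref{thm:main}.

\medskip

\textit{Lower bound---}
The hard states have eigenvalues proportional to $1,q,\dots,q^{k-1},0$, where $q\ll M/N$, with multiplicities attaining Eq.~\eqref{eq:ck}. The bound holds even if the cloner knows this spectrum. Hierarchical spectra are suggested by Ref.~\cite{FW}, whose formula for a known nondegenerate spectrum tends to $(1+M/N)^{-d(d-1)/2}$ when all eigenvalue ratios tend to zero. There $N\to\infty$ is taken first. Locating the transitions requires a bound at finite $N$ and $M$. The full proof is in Supplemental Material (SM) Section~\ref{sec:lower}.

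\begin{proof}[Proof sketch of lower bound]
In the Schur--Weyl sector $\lambda$, the state lies almost entirely in the subspace $\W_\lambda$ of the Weyl module $\V_\lambda$ generated from the highest-weight vector by block-diagonal unitaries. Put $D(\lambda)=\dim\V_\lambda/\dim\W_\lambda$. After discarding events of probability $o(Mrd/N)$, an average over eigenbases bounds the fidelity of any channel by
\begin{align}
\E_N[D]\cdot\E_{N+M}[1/D],
\end{align}
where $\E_n$ averages over the Young diagram of $n$ copies. By Weyl's formula, $D$ is a product of $c_k$ linear factors. If all nonzero eigenvalues are much larger than $d/M$, then $D$ concentrates at a constant times $n^{c_k}$ with relative mean-square error $o(Mrd/N)$. The fidelity is thus at most $1-(1-o(1))c_kM/N$.
\end{proof}

\medskip

\textit{Upper bound---}
Our cloner adds one copy at a time. On $n+1$ sites let
\begin{align}\label{eq:J}
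J\coloneqq d+\sum_{s=1}^n(s,n+1),
\end{align}
where $(s,s')$ swaps two sites. This is a shifted Jucys--Murphy element. When the last site adds a box to row $i$ of the diagram $\lambda$, its value is $\lambda_i+d+1-i$. Choose a threshold $t$ well below $\min\{1/r,d/M\}$, set $\theta=(n+1)t$, and let $f(y)=(y-\theta)_+^2/y$. One step appends an identity operator, filters with $\sqrt{f(J)}$, and moves the new site to a random position:
\begin{align}\label{eq:A}
\A_n(X)\coloneqq\sum_{s=1}^{n+1}\pi_s\sqrt{f(J)}\,(X\otimes I)\sqrt{f(J)}\,\pi_s.
\end{align}
Here $\pi_s=(s,n+1)$ and $\pi_{n+1}=I$. Normalizing in each sector gives a channel $\T_n$, and the cloner is $\T_{N+M-1}\circ\dots\circ\T_N$. Each $\T_n$ is a mixture of the covariant box-adding channels of Ref.~\cite{MT}, with weights that vanish on short rows. It is a quantum counterpart of classical sample amplification by repeating observed samples~\cite{AGSV}. The full analysis is in SM Section~\ref{sec:upper}.

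\begin{proof}[Proof sketch of upper bound]
Expanding $yf(y)$ to second order splits the error of one step into two parts. The first is a positive operator of trace about $\ell/N$. The integer $\ell$ counts pairs of eigenvalues in which the larger is at least of order $t$, and the smaller is either below that order or smaller by a factor of order $N/M$. The second part is small in a weighted $L^2$ norm. We show that the first parts add up linearly over the $M$ steps, while the second parts contribute only $o(Mrd/N)$ to the infidelity. Under the hypothesis of (ii), the eigenvalues above the threshold can be sorted into $k$ classes, with almost no counted pair inside a class. Hence $\ell\le(1+o(1))c_k$.
\end{proof}

\medskip

\textit{Relation with random purification---}
The loss of the random-purification cloner does not come from its analysis. With rank parameter $r$, its fidelity on a pure input is exactly
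\begin{align}\label{eq:RP}
\prod_{i=1}^M\frac{N+r+i-1}{N+rd+i-1},
\end{align}
as shown in SM Section~\ref{sec:complexity}. It therefore needs at least $(1-O(\varepsilon))\,r(d-1)M/\varepsilon$ copies. This constant exceeds $c_{k_*}$ by $r(r-1)/2$. For $r=d\gg1$, our map uses about four times fewer copies at small $M$, and about two times fewer at large $M$. Reference~\cite{FGSS} asked for an intrinsically mixed-state cloner that improves on random purification. Equation~\eqref{eq:A} gives one with a worst-case guarantee over all spectra.

\medskip

\textit{Conclusion---}
At high fidelity, the cost of each additional copy is $c_k/\varepsilon$, and it rises in steps as more copies are requested. Two questions remain. Inside the $k$th transition window, our theorem only places the constant between $c_k$ and $c_{k+1}$ as $\varepsilon\to0$; we do not find the crossover function. We also do not determine the exact optimal fidelity at finite $N$, or the sharp constant when $\varepsilon$ is not small.

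\clearpage
\onecolumngrid
\setcounter{secnumdepth}{2}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
\textbf{\large Supplemental Materials: Sharp copy complexity of quantum state cloning}
\end{center}

\section{Review of representation theory}\label{sec:review}

All constants implicit in $O(\cdot)$ are universal. We write $\rho=\mathrm{diag}(p_1,\dots,p_d)$, $\tau_n=\rho^{\otimes n}$, $e_{ij}=\ket i\bra j$, and $E_{ij}=\sum_se_{ij}^{(s)}$, where $s$ runs over the sites. On $n$ sites we put
\begin{align}
x_i=np_i,\qquad\tilde E_{ij}=E_{ij}-\delta_{ij}x_i.
\end{align}
Expanding into one-site and two-site terms gives
\begin{align}\label{eq:second}
\tr(\tau_n\tilde E_{ij}\tilde E_{ji})=x_i\quad(i\ne j),\qquad\tr(\tau_n\tilde E_{ii}^2)=x_i(1-p_i).
\end{align}
The representation theory below is standard; see Refs.~\cite{GW,Macdonald}.

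\emph{Schur--Weyl duality.}
We have $(\mathbb C^d)^{\otimes n}\cong\bigoplus_\lambda\Sp_\lambda\otimes\V_\lambda^d$, summed over partitions of $n$ with at most $d$ rows. We usually drop the superscript $d$. Measuring $\lambda$ on $\tau_n$ gives the law $\dim(\Sp_\lambda)s_\lambda(p)$, where $s_\lambda$ is the Schur polynomial. This law is supported on diagrams with at most $\operatorname{rank}\rho$ rows. By the RSK correspondence, $\lambda_1$ is distributed as the length of the longest weakly increasing subsequence of $n$ independent letters with law $p$~\cite{OW}. Given $\lambda$, the first $n-1$ sites have diagram $\lambda^-\subset\lambda$ with probability $\dim\Sp_{\lambda^-}/\dim\Sp_\lambda$. The Weyl and hook-content formulas are
\begin{align}\label{eq:dim}
\dim\V_\lambda^d=\prod_{i<j}\frac{\lambda_i-\lambda_j+j-i}{j-i}=\frac{\dim\Sp_\lambda}{n!}\prod_{\square\in\lambda}\big(d+\mathrm{cont}(\square)\big),
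\end{align}
where the content of a box is its column index minus its row index.

\emph{Adding a box.}
Pieri's rule gives $\V_\lambda\otimes\mathbb C^d=\bigoplus_i\V_{\lambda+\square_i}$ and $\V_\lambda\otimes(\mathbb C^d)^*=\bigoplus_i\V_{\lambda-\square_i}$, where only nonincreasing tuples are kept. Define
\begin{align}
y_i=\lambda_i+d+1-i,\qquad\omega_i=\frac{\dim\V_{\lambda+\square_i}}{\dim\V_\lambda}=\prod_{j\ne i}\frac{y_i-y_j+1}{y_i-y_j}.
\end{align}
Then $\omega_i\ge0$, $\sum_i\omega_i=d$, and $\omega_i=0$ if no box can be added to row $i$. The operator $J$ of Eq.~\eqref{eq:J} acts as $y_i\ge1$ on $\Sp_\lambda\otimes\V_{\lambda+\square_i}$~\cite{OV}. By Schur's lemma, for any function $\psi$,
\begin{align}\label{eq:trJ}
\tr_{n+1}\psi(J)=\sum_i\omega_i\psi(y_i)\quad\text{on the sector }\lambda.
\end{align}

\emph{Block-diagonal subgroups.}
Split $\{1,\dots,d\}$ into consecutive blocks of sizes $d_1,\dots,d_{k+1}$. Call $(i,j)$ a \emph{cross pair} if $i$ lies in an earlier block than $j$. Let $\W_\lambda\subseteq\V_\lambda$ be generated from the highest-weight vector by $\prod_a\mathrm U(d_a)$. It is the tensor product of the Weyl modules whose highest weights are the blocks of $\lambda$. Hence
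\begin{align}\label{eq:D}
D(\lambda)\coloneqq\frac{\dim\V_\lambda}{\dim\W_\lambda}=\prod_{(i,j)\ \mathrm{cross}}\frac{\lambda_i-\lambda_j+j-i}{j-i}.
\end{align}
By the Poincar\'e--Birkhoff--Witt theorem, $\V_\lambda$ is spanned by ordered monomials in the $E_{ji}$, with $(i,j)$ cross, applied to $\W_\lambda$. For a block $I$, the operators $\sum_{i\in I}E_{ii}$ and $\sum_{i,j\in I}E_{ij}E_{ji}$ act on $\W_\lambda$ as the scalars
\begin{align}\label{eq:casimir}
\sum_{i\in I}\lambda_i\qquad\text{and}\qquad\sum_{i\in I}\lambda_i^2+\sum_{i,j\in I,\ i<j}(\lambda_i-\lambda_j).
\end{align}

\emph{Fidelity and variance.}
The quantity $\sqrt{1-F}$ is a metric that contracts under channels~\cite{GLN}. For any two states there is a measurement whose outcome distributions have the same fidelity as the states~\cite{FC}.

We use the semi-inner product $\langle X,X'\rangle=\tr(\tau_nX^\dagger X')$ and its seminorm $\|X\|_n$; the operator norm is written $\|\cdot\|_\infty$. A one-site operator is a multiple of $I$ plus a \emph{centered} operator $X$, meaning $\tr\rho X=0$, and these two parts are orthogonal. Taking tensor products gives an orthogonal decomposition $X=\sum_TX_T$, where $X_T$ is centered on the sites in $T$ and trivial on the others. If $X'_s$ is trivial on site $s$, then $\|X-X'_s\|_n^2\ge\sum_{T\ni s}\|X_T\|_n^2$. Summing over $s$ gives the quantum Efron--Stein inequality~\cite{DFMO}:
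\begin{align}\label{eq:ES}
\Var X=\sum_{T\ne\emptyset}\|X_T\|_n^2\le\sum_s\|X-X'_s\|_n^2.
\end{align}

\section{Lower bound}\label{sec:lower}

In Sections~\ref{sec:lower}--\ref{sec:technical}, $K$ is a large parameter and
\begin{align}
\beta\coloneqq\frac{Mrd}{KN}.
\end{align}
Every tuple in Eq.~\eqref{eq:ck} counts at most $rd$ pairs, so $c_k\le rd$.

We first state two lemmas and then prove the bound. Fix blocks attaining $c=c_k$ in Eq.~\eqref{eq:ck}, so that there are $c$ cross pairs. For a distribution $P_n$ on diagrams of size $n$, let $\tilde\tau_n$ be the $P_n$-mixture of the maximally mixed states on $\Sp_\lambda\otimes\W_\lambda$. A superscript $U$ denotes conjugation by the appropriate tensor power of $U\in\mathrm U(d)$.

The first lemma follows Werner's converse~\cite{Werner} and is in the spirit of the projector converses in Refs.~\cite{JSO,FGSS,FW}, with a flag of subspaces in place of a single subspace.

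\begin{lemma}[Dimension-ratio bound]\label{lem:ratio}
For every channel $\T$ and all $P_N$ and $P_{N+M}$, there is a unitary $U$ with
\begin{align}
F\big(\tilde\tau_{N+M}^U,\T(\tilde\tau_N^U)\big)\le\E_{P_N}[D]\;\E_{P_{N+M}}[1/D].
\end{align}
\end{lemma}
\begin{proof}
Define
\begin{align}
\Xi=\bigoplus_\lambda\frac{P_N(\lambda)}{\dim\Sp_\lambda\dim\W_\lambda}\,I_{\Sp_\lambda\otimes\V_\lambda},\qquad
G=\bigoplus_\mu D(\mu)\,I_{\Sp_\mu}\otimes\Pi_{\W_\mu},
\end{align}
on $N$ and $N+M$ sites respectively, where $\Pi_{\W_\mu}$ projects onto $\W_\mu$. Then $\tilde\tau_N^U\le\Xi$ for every $U$, and $\tr\Xi=\E_{P_N}[D]$. Schur's lemma gives $\int G^UdU=I$.

If a state $\tau$ is supported in the support of $G$, then $\|\sqrt\sigma\sqrt\tau\|_1\le\|\sqrt\sigma G^{1/2}\|_2\|G^{-1/2}\sqrt\tau\|_2$ by Cauchy--Schwarz, with the inverse taken on the support. This is the easy half of Alberti's formula~\cite{Alberti}. Applying it to $G^U$ yields
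\begin{align}
F\big(\tilde\tau_{N+M}^U,\T(\tilde\tau_N^U)\big)\le\tr\big(\T(\Xi)G^U\big)\,\E_{P_{N+M}}[1/D].
\end{align}
The Haar average of the first factor is $\tr\Xi$, which proves the claim.
\end{proof}

For the hard instance, let $q=M/(KN)$. For $i$ in block $a\le k$ set
\begin{align}\label{eq:hard}
p_i=\frac{q^{a-1}}{\sum_{b\le k}d_bq^{b-1}},
\end{align}
and set $p_i=0$ in block $k+1$. This state has rank at most $r$.

\begin{lemma}[Concentration of the dimension ratio]\label{lem:typical}
Let $K$ exceed a universal constant, and suppose $N\ge KMrd$ and $M\ge Krd\,(KN/M)^{k-1}$. For the state in Eq.~\eqref{eq:hard} and each $n\ge N$, there is a distribution $P_n$ such that
\begin{align}
F(\tau_n,\tilde\tau_n)\ge1-O(\beta),\qquad
\E_{P_n}[D]\le D_0n^c\,(1+O(\beta)),\qquad
\E_{P_n}[1/D]\le\frac{1+O(\beta)}{D_0n^c},
\end{align}
where $D_0=\prod_{(i,j)\ \mathrm{cross}}p_i/(j-i)$ does not depend on $n$.
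\end{lemma}
\begin{proof}
See Sec.~\ref{sec:typical}.
\end{proof}

\begin{stheorem}[Lower bound]\label{thm:lower}
Let $K$ exceed a universal constant and let $N\ge KMrd$. If $k=1$ or $M\ge Krd\,(KN/M)^{k-1}$, then
\begin{align}
1-F_*(N,M)\ge\frac MN\Big(c_k-O\big(rd/\sqrt K\big)\Big).
\end{align}
\end{stheorem}
\begin{proof}
For $k=1$ we use the following inequality from Ref.~\cite[SM Sec.~S2]{JSO}, valid for all $N$, $M$ and $1\le l\le r$:
\begin{align}
1-F_*(N,M)\ge\frac{M(d-l)}{N/l+2\sqrt N+d+2M-2+M(d-l)}.
\end{align}
Take $l=\min\{r,\lfloor d/2\rfloor\}$ and multiply the numerator and denominator by $l$. The numerator becomes $c_1M$. Since $N\ge KMrd\ge Kl^2$, the denominator becomes at most $N(1+2/\sqrt K+3/K)$. This proves the claim.

Now let $k\ge2$, and let $\T$ be any channel. By Lemmas~\ref{lem:ratio} and~\ref{lem:typical}, some $U$ satisfies
\begin{align}
F\big(\tilde\tau_{N+M}^U,\T(\tilde\tau_N^U)\big)\le(1+M/N)^{-c}(1+O(\beta))\le1-\frac{cM}N+O(\beta),
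\end{align}
where we used $(cM/N)^2\le(Mrd/N)^2\le\beta$. We replace $\tilde\tau_n$ by $\tau_n$ at the input and at the output. The triangle inequality and contractivity of $\sqrt{1-F}$ give
\begin{align}
\sqrt{1-F\big(\tau_{N+M}^U,\T(\tau_N^U)\big)}\ge\sqrt{cM/N}-O(\sqrt\beta).
\end{align}
Thus the infidelity is at least $cM/N-O(\sqrt{\beta cM/N})$, and $\sqrt{\beta cM/N}\le Mrd/(N\sqrt K)$.
\end{proof}

\section{Upper bound}\label{sec:upper}

Assume $K\ge64$ and $N\ge K^4Mrd$, and set
\begin{align}
t=\frac1K\min\Big\{\frac1r,\frac dM\Big\},\qquad q=\frac{KM}N\le K^{-3}.
\end{align}
This $q$ replaces the one of Sec.~\ref{sec:lower}. For $n\ge N$ put
\begin{align}
m=n+1,\qquad\theta=mt,\qquad h(y)=(y-\theta)_+^2,\qquad f(y)=h(y)/y,\qquad f(0)=0.
\end{align}
Note that $rt\le1/K$ and $\theta\ge Nt\ge Kd$.

Let $\A_n$ be the completely positive map of Eq.~\eqref{eq:A}, and let $Z=\A_n^\dagger(I)=m\tr_mf(J)$. By Eq.~\eqref{eq:trJ}, $Z$ is a nonnegative function of the Young diagram. Let $\Pi_0$ project onto its kernel, and define
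\begin{align}
\T_n(X)\coloneqq\A_n(Z^{-1/2}XZ^{-1/2})+\tr(\Pi_0X)\,I/d^m,
\end{align}
with the inverse taken on the support. This is a unitary-covariant channel, so we may assume that $\rho$ is diagonal. Since $Z$ commutes with $\tau_n$ and $\A_n(\Pi_0\tau_n)$ is a positive operator of trace zero,
\begin{align}\label{eq:TZ}
\T_n(Z\tau_n)=\A_n(\tau_n).
\end{align}
The cloner is $\T=\T_{N+M-1}\circ\dots\circ\T_N$. It depends on neither $\rho$ nor $k$.

Applying the triangle inequality to the $M$ steps would lose a factor of $M$ in the infidelity. The next lemma avoids this loss.

\begin{lemma}[Accumulation of errors]\label{lem:accumulate}
Suppose that, for $N\le n<N+M$ and every Hermitian $X$ with $\|X\|_\infty\le1$,
\begin{align}\label{eq:step}
\tr\big[(\T_n(\tau_n)-\tau_{n+1})X\big]\le\eta+\gamma\max\big\{\|X\|_{n+1},\|\T_n^\dagger(X)\|_n\big\}.
\end{align}
Then $\sqrt{1-F(\tau_{N+M},\T(\tau_N))}\le\sqrt{M\eta}+\sqrt2\,M\gamma$.
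\end{lemma}
\begin{proof}
Choose a measurement $\{\Lambda_o\}$ that attains the fidelity $F$, with outcome probabilities $a_o$ on $\T(\tau_N)$ and $b_o$ on $\tau_{N+M}$. Put
\begin{align}
H^2=\sum_o(\sqrt{a_o}-\sqrt{b_o})^2=2(1-\sqrt F)\ge1-F,\qquad g_o=\frac{\sqrt{a_o}-\sqrt{b_o}}{\sqrt{a_o}+\sqrt{b_o}}\in[-1,1],
\end{align}
with $g_o=0$ if $a_o=b_o=0$. Then $\sum_o(a_o-b_o)g_o=H^2$ and $\sum_ob_og_o^2\le H^2$.

Let $X_{N+M}=\sum_og_o\Lambda_o$ and $X'_{N+M}=\sum_og_o^2\Lambda_o$. Define $X_n=\T_n^\dagger(X_{n+1})$ and $X'_n=\T_n^\dagger(X'_{n+1})$. The Kadison--Schwarz inequality for unital completely positive maps gives $X_n^2\le X'_n\le I$. Hence, with $G^2=\max_n\tr(\tau_nX'_n)$, we have $\|X_n\|_n\le G$ and $\|X'_n\|_n\le G$ for all $n$.

Apply Eq.~\eqref{eq:step} to $X_{n+1}$ and to $X'_{n+1}$, and telescope over $n$. This gives
\begin{align}
H^2\le M\eta+M\gamma G,\qquad G^2\le H^2+M\eta+M\gamma G.
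\end{align}
So $G^2\le2M\eta+2M\gamma G$, and therefore $G\le\sqrt{2M\eta}+2M\gamma$. Substituting in the first inequality gives $H^2\le(\sqrt{M\eta}+\sqrt2M\gamma)^2$.
\end{proof}

For the analysis, split the indices into large and small ones:
\begin{align}
L=\{i:p_i\ge t/64\},\qquad S=\{1,\dots,d\}\setminus L.
\end{align}
Then $|L|\le r$. Call an ordered pair $(i,j)$ with $i\in L$ \emph{steep} if $p_i\le qp_j$, and \emph{regular} otherwise. Both indices of a steep pair lie in $L$, and all pairs $(i,i)$ with $i\in L$ are regular. Define
\begin{align}
\ell(\rho)\coloneqq|L||S|+\#\{\text{steep pairs}\}.
\end{align}
Each unordered pair is counted at most once, so
\begin{align}\label{eq:ellmax}
\ell(\rho)\le|L|(d-|L|)+\binom{|L|}2\le rd-\frac{r(r+1)}2=c_{k_*}.
\end{align}
The last equality is checked in Sec.~\ref{sec:complexity}.

\begin{lemma}[One-step inequality]\label{lem:onestep}
For every $\rho$ of rank at most $r$ and every $n\ge N$, Eq.~\eqref{eq:step} holds with
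\begin{align}
\eta=\frac{\ell(\rho)+O(rd/K)}N,\qquad\gamma=O\Big(\frac{\sqrt\beta}M\Big).
\end{align}
\end{lemma}
\begin{proof}
See Sec.~\ref{sec:onestep}.
\end{proof}

\begin{stheorem}[Upper bound]\label{thm:upper}
Let $K\ge64$ and $N\ge K^4Mrd$. If $k=k_*$ or $M\le K^{-3}rd\,(N/(KM))^k$, then every state $\rho$ of rank at most $r$ satisfies
\begin{align}
1-F\big(\rho^{\otimes(N+M)},\T(\rho^{\otimes N})\big)\le\frac MN\Big(c_k+O\big(rd/\sqrt K\big)\Big).
\end{align}
\end{stheorem}
\begin{proof}
By Lemmas~\ref{lem:accumulate} and~\ref{lem:onestep}, the infidelity is at most
\begin{align}
\big(\sqrt{M\eta}+O(\sqrt\beta)\big)^2=\frac MN\Big(\ell(\rho)+O\big(rd/\sqrt K\big)\Big).
\end{align}
For $k=k_*$ the claim follows from Eq.~\eqref{eq:ellmax}.

Otherwise, the hypothesis and $q\le K^{-3}$ give $q^{-k}\ge K^3\max\{1,M/(rd)\}$. Since $K\ge64$, this implies
\begin{align}\label{eq:top}
q^{-k}\,t/64\ge K/r.
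\end{align}
For $1\le a<k$, let class $a$ contain the indices with $q^{-(a-1)}t/64\le p_i<q^{-a}t/64$. Let class $k$ contain the rest of $L$, and let class $k+1$ be $S$. The class sizes are admissible in Eq.~\eqref{eq:ck}, so at most $c_k$ of the pairs counted by $\ell(\rho)$ join different classes.

No steep pair lies inside a class $a<k$. If a steep pair $(i,j)$ lies inside class $k$, then $p_j\ge p_i/q\ge K/r$ by Eq.~\eqref{eq:top}. There are at most $r/K$ such indices $j$, and hence at most $r^2/K$ such pairs. Thus $\ell(\rho)\le c_k+rd/K$.
\end{proof}

\section{Copy complexity and relation with random purification}\label{sec:complexity}

We first record the properties of $c_k$. A tuple with $d_1+\dots+d_k=l$ has value at most $l(d-l)+\binom l2$. This expression is nondecreasing for integers $l\le d$ and takes the same value at $l=d-1$ and $l=d$. Taking $k_*$ blocks of size one gives $c_{k_*}=rd-r(r+1)/2$.

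For $k<k_*$, a maximizing tuple can be refined. Either one of its first $k$ blocks can be split, or $l\le k<k_*$ and one index can be split off the last block. Hence $c_k<c_{k+1}$.

Finally, $c_1\ge rd/2$ if $r\le d/2$, and $c_1=\lfloor d^2/4\rfloor\ge2d^2/9$ otherwise. Therefore
\begin{align}
rd/5\le c_k\le rd.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $K=O(\delta^{-2})$ so large that Theorems~\ref{thm:lower} and~\ref{thm:upper} apply, that $K\ge2/\delta$, and that their error terms $O(rd/\sqrt K)$ are at most $\delta c_k/2$. Set $A=5K^4$.

For (i), let $N=\lfloor(1-\delta)c_kM/\varepsilon\rfloor$. Then $N\ge c_kM/(4\varepsilon)\ge KMrd$ and $N/M\le rd/\varepsilon$. If $k\ge2$, the hypothesis gives $M\ge Krd\,(KN/M)^{k-1}$. Theorem~\ref{thm:lower} yields
\begin{align}
1-F_*(N,M)\ge(1-\delta/2)c_kM/N>\varepsilon.
\end{align}
The function $F_*(N,M)$ is nondecreasing in $N$, because a surplus copy can be passed to the output untouched. Hence $N_*\ge N+1>(1-\delta)c_kM/\varepsilon$.

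For (ii), let $N=\lfloor(1+\delta)c_kM/\varepsilon\rfloor$. Since $\varepsilon\le\delta/2$, we have
\begin{align}
N\ge(1+\delta/2)c_kM/\varepsilon\ge Mrd/(5\varepsilon)\ge K^4Mrd.
\end{align}
If $k<k_*$, the hypothesis gives $M\le rd\,(N/(K^4M))^k\le K^{-3}rd\,(N/(KM))^k$. Theorem~\ref{thm:upper} yields $1-F_*(N,M)\le(1+\delta/2)c_kM/N\le\varepsilon$.
\end{proof}

We now verify Eq.~\eqref{eq:RP}. Let $\Pi^{v}$ project onto the symmetric subspace of $(\mathbb C^v)^{\otimes(N+M)}$, and put $\kappa_v=\prod_{i=1}^M\frac{N+i}{N+v+i-1}$. Werner's channel in dimension $v$ is $X\mapsto\kappa_v\Pi^v(X\otimes I)\Pi^v$.

For a pure input $\psi$, random purification returns $(\psi\otimes\phi)^{\otimes N}$ for a random pure state $\phi$ on $\mathbb C^r$. The projector $\psi^{\otimes(N+M)}\otimes I$ commutes with $\Pi^{rd}$. The final fidelity is therefore
\begin{align}
\kappa_{rd}\tr\big[\Pi^r(\phi^{\otimes N}\otimes I)\big]=\kappa_{rd}/\kappa_r,
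\end{align}
because Werner's channel in dimension $r$ preserves the trace. This is Eq.~\eqref{eq:RP}. It is at most $\exp[-Mr(d-1)/(N+M+rd)]$, so fidelity $1-\varepsilon$ forces $N\ge(1-O(\varepsilon))\,r(d-1)M/\varepsilon$.

\section{Proof of technical lemmas}\label{sec:technical}

We prove Lemma~\ref{lem:typical} in Sec.~\ref{sec:typical}. In Sec.~\ref{sec:onestep} we reduce Lemma~\ref{lem:onestep} to three estimates, Lemmas~\ref{lem:small}--\ref{lem:norm}, which are proved in the remaining subsections.

\subsection{Proof of Lemma~\ref{lem:typical}}\label{sec:typical}

Let $x_{\min}$ be the smallest nonzero $x_i=np_i$. Every nonzero $p_i$ is at least $q^{k-1}/r\ge Kd/M$. Hence
\begin{align}\label{eq:small}
rd^2/x_{\min}\le\beta,\qquad cq\le\beta,\qquad\beta\le K^{-2}.
\end{align}
For a cross pair we have $p_i>0$ and $p_j\le qp_i$. Define
\begin{align}
\xi_{ij}=\frac{\lambda_i-\lambda_j+j-i}{x_i}-1,\qquad X_1=\sum_{\mathrm{cross}}\xi_{ij},\qquad X_2=\sum_{\mathrm{cross}}\xi_{ij}^2.
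\end{align}
By Eq.~\eqref{eq:D}, $D(\lambda)=D_0n^c\prod(1+\xi_{ij})$.

Let $\mathsf W$ be the event given by the projector onto $\bigoplus_\lambda\Sp_\lambda\otimes\W_\lambda$. This projector, the diagram $\lambda$, the operators $E_{ii}$, and $\tau_n$ all commute. We may therefore treat $\mathsf W$, $\lambda$, and the $E_{ii}$ as jointly distributed classical variables.

\emph{The event $\mathsf W$ is likely.}
Since $\rho$ is constant on blocks, it acts on $\W_\lambda$ as the scalar $p^\lambda=\prod_ip_i^{\lambda_i}$. Each $E_{ji}$ multiplies an eigenvalue of $\rho$ on $\V_\lambda$ by $p_j/p_i$. The spanning property in Sec.~\ref{sec:review} thus gives
\begin{align}
s_\lambda(p)\le p^\lambda\dim\W_\lambda\prod_{\mathrm{cross}}(1-p_j/p_i)^{-1}.
\end{align}
The case of vanishing $p_j$ follows by continuity. Hence $\Pr[\mathsf W]\ge(1-q)^c\ge1-\beta$.

\emph{Moments of $X_1$.}
Let $\hat X_1$ be obtained from $X_1$ by replacing each $\lambda_i$ by $E_{ii}$. Both depend only on block sums, so they agree on $\mathsf W$. The $E_{ii}$ are multinomial, and
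\begin{align}
|\E\hat X_1|=\Big|\sum_{\mathrm{cross}}\frac{j-i-x_j}{x_i}\Big|\le\frac{cd}{x_{\min}}+cq\le2\beta.
\end{align}
For $p_i>0$, the coefficient of $E_{ii}$ in $\hat X_1$ is a difference of two numbers in $[0,d/x_i]$. Thus $\Var\hat X_1\le\sum_{i:p_i>0}x_i(d/x_i)^2\le\beta$, and $\E\hat X_1^2=O(\beta)$.

\emph{Mean of $X_2$.}
For a block $I$, consider the positive operator $C_I=\sum_{i,j\in I}\tilde E_{ij}\tilde E_{ji}$. It commutes with $\tau_n$ and with the projector of $\mathsf W$. By Eq.~\eqref{eq:casimir}, its value on $\W_\lambda$ is at least $\sum_{i\in I}(\lambda_i-x_i)^2$. By Eq.~\eqref{eq:second}, its mean is at most $|I|\sum_{i\in I}x_i$. Since $x_i$ is constant on blocks,
\begin{align}
\E\Big[\mathbf 1_{\mathsf W}\sum_{i:p_i>0}\frac{(\lambda_i-x_i)^2}{x_i^2}\Big]\le\frac{r^2}{x_{\min}}.
\end{align}
Now write $x_i\xi_{ij}=(\lambda_i-x_i)-(\lambda_j-x_j)-x_j+(j-i)$. For a cross pair $x_j\le x_i$, and $\lambda_j=x_j=0$ almost surely if $p_j=0$. Each index lies in at most $d$ cross pairs. Therefore
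\begin{align}
\E[\mathbf 1_{\mathsf W}X_2]\le4\Big(\frac{dr^2}{x_{\min}}+cq^2+\frac{cd^2}{x_{\min}^2}\Big)=O(\beta).
\end{align}

\emph{Conditioning.}
Let $\mathsf G=\mathsf W\cap\{|X_1|\le1\}\cap\{X_2\le1/4\}$. By Markov's inequality, $\Pr[\mathsf G^c]=O(\beta)$. Let $P_n$ be the law of $\lambda$ given $\mathsf G$. Since $\tau_n$ is a scalar on each $\Sp_\lambda\otimes\W_\lambda$, the state $\tilde\tau_n$ is $\tau_n$ conditioned on $\mathsf G$. Hence $F(\tau_n,\tilde\tau_n)=\Pr[\mathsf G]$. Moreover,
\begin{align}
|\E[\mathbf 1_{\mathsf G}X_1]|\le|\E\hat X_1|+\big(\Pr[\mathsf G^c]\,\E\hat X_1^2\big)^{1/2}=O(\beta).
\end{align}
On $\mathsf G$ we have $|\xi_{ij}|\le1/2$, so $\xi_{ij}-\xi_{ij}^2\le\ln(1+\xi_{ij})\le\xi_{ij}$. It follows that
\begin{align}
\prod(1+\xi_{ij})\le e^{X_1}\le1+X_1+X_1^2,\qquad
\prod(1+\xi_{ij})^{-1}\le e^{-X_1+X_2}\le1-X_1+X_1^2+6X_2.
\end{align}
Both right-hand sides have conditional mean $1+O(\beta)$, which proves the lemma.\qed

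\subsection{Proof of Lemma~\ref{lem:onestep}}\label{sec:onestep}

We use the parameters of Sec.~\ref{sec:upper}. Write $\tau=\tau_m$, and take $x_i=mp_i$ and $\tilde E_{ij}$ on $m=n+1$ sites.

\emph{A formula for the output.}
Introduce an auxiliary register $R=\mathbb C^d$. Let $\Omega_m$ append the vector $\sum_i\ket i_m\ket i_R$ to $n$ sites, and let $\Omega_s=\pi_s\Omega_m$. Define
\begin{align}
Y=\sum_{s=1}^m\Omega_s\Omega_s^\dagger=\sum_{i,j}E_{ij}\otimes\ket i\bra j_R\ge0.
\end{align}
This operator is familiar from port-based teleportation~\cite{IH}. We have $\Omega_m^\dagger\Omega_m=d$ and $\Omega_s^\dagger\Omega_m=I$ for $s<m$, so $Y\Omega_m=J\Omega_m$. Since $Y$ commutes with permutations of the sites, every function $\psi$ satisfies
\begin{align}\label{eq:YJ}
\psi(Y)\Omega_s=\pi_s\psi(J)\Omega_m.
\end{align}
Using $\tr_R(\Omega_mX\Omega_m^\dagger)=X\otimes I$, we obtain
\begin{align}\label{eq:output}
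\A_n(\tau_n)=\sum_{i=1}^d\Delta_i,\qquad
\Delta_i\coloneqq\bra i_R\sqrt{f(Y)}\Big(\sum_s\Omega_s\tau_n\Omega_s^\dagger\Big)\sqrt{f(Y)}\ket i_R\ge0.
\end{align}

If $\rho$ is invertible, the positive operator $W=\tau\otimes\rho^{-1}$ satisfies $W\Omega_s=\Omega_s\tau_n$. Thus $\sum_s\Omega_s\tau_n\Omega_s^\dagger=WY$. This operator is Hermitian, so $W$ commutes with $Y$. Consequently, $\tau$ commutes with $\bra i\psi(Y)\ket i$ for every $\psi$, and
\begin{align}\label{eq:Deltai}
\Delta_i=p_i^{-1}\,\tau\,\bra ih(Y)\ket i.
\end{align}
By continuity, these two conclusions also hold for singular $\rho$ whenever $p_i>0$.

\emph{Second-order expansion.}
The function $h$ is convex and $h'$ is $2$-Lipschitz, so
\begin{align}
0\le h(y)-h(x_i)-h'(x_i)(y-x_i)\le(y-x_i)^2.
\end{align}
Also, $\bra i(Y-x_i)\ket i=\tilde E_{ii}$ and $\bra i(Y-x_i)^2\ket i=\sum_j\tilde E_{ij}\tilde E_{ji}$. Insert these in Eq.~\eqref{eq:Deltai} for $i\in L$. All the operators involved commute with $\tau$, so multiplying by $\tau$ preserves the inequalities. We get
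\begin{align}\label{eq:sandwich}
0\le\A_n(\tau_n)-\tau(z+B)\le\tau Q+\Delta,
\end{align}
where
\begin{align}
z&=\sum_{i\in L}\frac{h(x_i)}{p_i},&
B&=\sum_{i\in L}\frac{h'(x_i)}{p_i}\tilde E_{ii},\\
Q&=\sum_{(i,j)\ \mathrm{regular}}\frac{\tilde E_{ij}\tilde E_{ji}}{p_i},&
\Delta&=\sum_{i\in S}\Delta_i+\sum_{(i,j)\ \mathrm{steep}}\frac{\tau E_{ij}E_{ji}}{p_i}\ge0.
\end{align}

The constant and linear terms are elementary. Since $(p-t)_+^2/p\ge p-2t$ for $p>0$, and at most $r$ eigenvalues are nonzero,
\begin{align}\label{eq:z}
z\ge m^2(1-2rt)\ge m^2(1-2/K).
\end{align}
Let $w_i=\min\{1,t/p_i\}$, with $w_i=1$ if $p_i=0$. Then $h'(x_i)/p_i=2m(1-w_i)$ on $L$, and $w_i=1$ on $S$. Since $\sum_i\tilde E_{ii}=0$, we have $B=-2m\sum_iw_i\tilde E_{ii}$. This is a sum of $m$ independent centered terms, so
\begin{align}\label{eq:B}
\tr(\tau B)=0,\qquad\|B\|_m^2\le4m^3\sum_ip_iw_i^2\le4m^3rt.
\end{align}
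The other terms are controlled by the following lemmas.

\begin{lemma}[Small eigenvalues]\label{lem:small}
$\sum_{i\in S}\tr\Delta_i\le m\,(|S||L|+4d/\theta)$.
\end{lemma}
\begin{lemma}[Regular pairs]\label{lem:regular}
$\|Q\|_m\le m\,\big(10rd+\sqrt{2rd/q}\big)$.
\end{lemma}
\begin{lemma}[Normalization]\label{lem:norm}
In the state $\tau_n$, $\Var Z\le2m^3rt$.
\end{lemma}

By Eq.~\eqref{eq:second}, each steep pair contributes $m$ to $\tr\Delta$, and $\tr(\tau Q)\le mrd$. Lemma~\ref{lem:small} and $\theta\ge Kd$ then give
\begin{align}\label{eq:trDelta}
\tr\Delta\le m\,(\ell(\rho)+4/K).
\end{align}
Taking the trace of Eq.~\eqref{eq:sandwich} shows that $0\le\tr(\tau_nZ)-z\le O(mrd)$. With Lemma~\ref{lem:norm},
\begin{align}\label{eq:Zz}
\|Z-z\|_n=O\big(\sqrt{m^3rt}+mrd\big).
\end{align}

\emph{Combining the estimates.}
Let $X$ be Hermitian with $\|X\|_\infty\le1$, and let $X_+$ be its positive part. By Eq.~\eqref{eq:sandwich} and Cauchy--Schwarz,
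\begin{align}
\tr\big[(\A_n(\tau_n)-z\tau)X\big]\le\tr(\tau BX)+\tr\big[(\tau Q+\Delta)X_+\big]\le\tr\Delta+(\|B\|_m+\|Q\|_m)\|X\|_m.
\end{align}
By Eq.~\eqref{eq:TZ},
\begin{align}
\tr\big[(z\T_n(\tau_n)-\A_n(\tau_n))X\big]=\tr\big[\tau_n(z-Z)\T_n^\dagger(X)\big]\le\|Z-z\|_n\|\T_n^\dagger(X)\|_n.
\end{align}
Adding these and dividing by $z$ gives Eq.~\eqref{eq:step} with
\begin{align}
\frac{\tr\Delta}z\le\frac{\ell(\rho)+O(rd/K)}N\eqqcolon\eta,\qquad
\frac{\|B\|_m+\|Q\|_m+\|Z-z\|_n}z\le O\Big(\sqrt{\frac{rt}N}+\frac{rd}N+\frac{\sqrt{rd/q}}N\Big)\eqqcolon\gamma.
\end{align}
After multiplication by $M$, each of the three terms in $\gamma$ is at most $\sqrt\beta$. This follows from $t\le d/(KM)$, $N\ge KMrd$, and $q=KM/N$, respectively.\qed

\subsection{Proof of Lemma~\ref{lem:small}}

Each $\Delta_i$ is continuous in $\rho$, and the argument below uses only $p_i<t/64$ for $i\in S$ and $\theta\ge2d$. We may therefore keep $S$ and $L$ fixed and assume that $\rho$ is invertible.

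Let $P$ project $R$ onto the span of the indices in $S$, and put $H=Y-\theta$. The operator $W$ commutes with $P$ and $H$. We must bound
\begin{align}
a\coloneqq\sum_{i\in S}\tr\Delta_i=\tr(WPH_+^2P).
\end{align}
Let $G=(I-P)HP+(PHP)_+$. Using $H_+^2=H_+H$, $PH_+P\ge0$, and $PHP\le(PHP)_+$, we find
\begin{align}
a=\tr\big[WPH_+(I-P)HP\big]+\tr\big[W(PH_+P)(PHP)\big]\le\tr(WPH_+G)\le\sqrt a\,\sqrt{\tr(WG^\dagger G)}.
\end{align}
The two terms of $G$ have orthogonal ranges. With $Y_S=PYP$, it follows that
\begin{align}\label{eq:twoterms}
a\le\tr\big[WPY(I-P)YP\big]+\tr\big[Wh(Y_S)\big].
\end{align}
By Eq.~\eqref{eq:second}, the first term is $\sum_{i\in S,j\in L}p_i^{-1}\tr(\tau E_{ij}E_{ji})=m|S||L|$.

For the second term, $WY_S=\sum_sP\Omega_s\tau_n\Omega_s^\dagger P$. Permutation symmetry gives
\begin{align}
\tr\big[Wh(Y_S)\big]=m\tr\big[\tau_n\,\Omega_m^\dagger Pf(Y_S)P\Omega_m\big].
\end{align}
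The operator $Y_S=\sum_{i,j\in S}E_{ij}\otimes\ket i\bra j$ preserves the set of sites whose letters lie in $S$. On those sites it is the operator $Y$ for dimension $|S|$. Condition on this set among the first $n$ sites, and let $\lambda'$ be the Young diagram of those sites. The function $f$ is nondecreasing and satisfies $f(y)\le(y-\theta)_+$. By Eqs.~\eqref{eq:YJ} and~\eqref{eq:trJ} in dimension $|S|$,
\begin{align}
\tr\big[Wh(Y_S)\big]\le m|S|\,\E f(\lambda'_1+|S|)\le md\,\E(\lambda'_1-\theta/2)_+.
\end{align}

Here $\lambda'_1$ is distributed as the length of the longest weakly increasing subsequence with letters in $S$ of a random word of length $n$. For an integer $v\ge\theta/2\ge d$, a union bound over positions and letters gives
\begin{align}
\Pr[\lambda'_1\ge v]\le\binom nv\binom{v+d-1}v\Big(\frac t{64}\Big)^v\le\Big(\frac{en}v\cdot4\cdot\frac t{64}\Big)^v\le\Big(\frac e8\Big)^v\le2^{-v}.
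\end{align}
Hence $\E(\lambda'_1-\theta/2)_+\le2\cdot2^{-\theta/2}\le4/\theta$. Substituting in Eq.~\eqref{eq:twoterms} proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:regular}}

Let $\tilde e_{ij}=e_{ij}-\delta_{ij}p_iI$, which is centered. Then $Q=\sum_sQ_1^{(s)}+\sum_{s\ne s'}Q_2^{(s,s')}$, where
\begin{align}
Q_1=\sum_{\mathrm{regular}}p_i^{-1}\tilde e_{ij}\tilde e_{ji},\qquad Q_2=\sum_{\mathrm{regular}}p_i^{-1}\tilde e_{ij}\otimes\tilde e_{ji}.
\end{align}
There are at most $rd$ regular pairs, so $\tr(\rho Q_1)\le rd$. The operator $Q_1$ is diagonal, and $\tilde e_{ii}^2\le e_{ii}+p_i^2I$ gives $0\le Q_1\le I+d\sum_{i\in L}e_{ii}/p_i$. Thus
\begin{align}
\tr(\rho Q_1^2)^{1/2}\le1+d\Big(\sum_{i\in L}1/p_i\Big)^{1/2}\le9d\sqrt{r/t}.
\end{align}
By independence of the sites and $mt=\theta\ge d$,
\begin{align}
\Big\|\sum_sQ_1^{(s)}\Big\|_m\le mrd+9d\sqrt{mr/t}\le mrd+9m\sqrt{rd}\le10mrd.
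\end{align}

The operator $Q_2$ is the component of $\sum_{\mathrm{regular}}p_i^{-1}e_{ij}\otimes e_{ji}$ that is centered on both sites. The decomposition is orthogonal, so
\begin{align}
\tr\big(\rho^{\otimes2}Q_2^\dagger Q_2\big)\le\sum_{\mathrm{regular}}\frac{p_j}{p_i}\le\frac{rd}q.
\end{align}
Terms on different unordered pairs of sites are orthogonal. Hence $\|\sum_{s\ne s'}Q_2^{(s,s')}\|_m^2\le\binom m2\cdot4rd/q\le2m^2rd/q$. The triangle inequality finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:norm}}

Let $u(y)=y-f(y)$, which equals $y$ on $[0,\theta]$ and $2\theta-\theta^2/y$ for $y\ge\theta$. It is concave and continuously differentiable, with
\begin{align}\label{eq:u}
0\le u'(y)\le\min\{1,\theta/y\},\qquad-\frac2{\max\{\theta,y\}}\le u''(y)\le0\quad(y\ne\theta).
\end{align}
For any diagram $\lambda$ put $v(\lambda)=\sum_i\omega_iu(y_i)$. Since $\tr_mJ=d^2+n$, Eq.~\eqref{eq:trJ} gives $Z=m(d^2+n-v(\lambda))$.

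Let $\lambda^-$ be the diagram of the first $n-1$ sites. It commutes with $\lambda$ and $\tau_n$. By Eq.~\eqref{eq:ES} and permutation symmetry,
\begin{align}\label{eq:varZ}
\Var Z\le m^2n\,\E\big(v(\lambda)-v(\lambda^-)\big)^2.
\end{align}

\emph{The increment.}
We compute it with the generating function used for Kerov's transition measure~\cite{Kerov}:
\begin{align}
\Gamma_\lambda(\zeta)=\prod_j\frac{\zeta-y_j+1}{\zeta-y_j}=1+\sum_j\frac{\omega_j}{\zeta-y_j}.
\end{align}
From now on $y_j$ and $\omega_j$ refer to $\lambda^-$. Suppose $\lambda=\lambda^-+\square_i$, and put $y=y_i=d+\mathrm{cont}(\square_i)\ge1$. The product form gives
\begin{align}
\Gamma_\lambda(\zeta)-\Gamma_{\lambda^-}(\zeta)=\frac{\Gamma_{\lambda^-}(\zeta)}{(\zeta-y+1)(\zeta-y-1)}.
\end{align}
If $\omega_j>0$, then $y_j\ne y\pm1$. Indeed, $y_j=y+1$ would forbid a box in row $i$, and $y_j=y-1$ would forbid one in row $j$. Multiply the last identity by a polynomial that agrees with $u$ at the finitely many poles, and sum the residues. In the notation of divided differences, this yields
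\begin{align}\label{eq:increment}
v(\lambda)-v(\lambda^-)=u[y-1,y+1]+\sum_{j:\omega_j>0}\omega_j\,u[y_j,y-1,y+1].
\end{align}

By Eq.~\eqref{eq:u}, the first term lies in $[0,1]$. The sum lies in $[-d/\theta,0]\subseteq[-1,0]$, because $\sum_j\omega_j=d$. If $y>2\theta$, both terms are smaller. The first is at most $u'(y-1)\le2\theta/y$. Each second difference has absolute value at most $2/y$. For $y_j\ge y/2$ this follows from the bound on $u''$. For $y_j<y/2$ it follows from
\begin{align}
|u[y_j,y-1,y+1]|=\frac{|u[y-1,y+1]-u[y_j,y-1]|}{y+1-y_j}\le\frac2y.
\end{align}
The sum is then at least $-2d/y\ge-2\theta/y$. The two terms in Eq.~\eqref{eq:increment} have opposite signs, so in all cases
\begin{align}\label{eq:inc2}
\big(v(\lambda)-v(\lambda^-)\big)^2\le\min\{1,2\theta/y\}^2\le2\theta/y.
\end{align}

\emph{The mean of $1/y$.}
Almost surely $\lambda$ has at most $r$ rows, so $y\ge r+\mathrm{cont}(\square_i)\ge1$. The hook-content formula in dimension $r$ and Pieri's rule give
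\begin{align}
\E\Big[\frac1y\,\Big|\,\lambda\Big]\le\sum_{\lambda^-}\frac{\dim\Sp_{\lambda^-}}{\dim\Sp_\lambda}\,\frac1{r+\mathrm{cont}(\lambda/\lambda^-)}=\frac1n\sum_{\lambda^-}\frac{\dim\V^r_{\lambda^-}}{\dim\V^r_\lambda}\le\frac rn.
\end{align}
Together with Eqs.~\eqref{eq:varZ} and~\eqref{eq:inc2}, this shows $\Var Z\le2m^2r\theta=2m^3rt$.\qed

\end{document}
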